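\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cen}[1]{{:}#1{:}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tO}{\widetilde O}
\newcommand{\tY}{\widetilde Y}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\smax}{\sigma_{\max}}

\title{Diffusion Samplers under Skewed Noise: A Second-Order\\ KMT Coupling and the Exact Strong Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the pathwise cost of replacing the Gaussian noise in a diffusion sampler by another distribution. Let $S$ be a random walk whose standardized steps have finite moments of all orders and third moment $\kappa$. We couple $n$ steps of $S$ with Brownian motion so that $S_k=W_k+\kappa Q_k+O(1)$ in every $L^p$, uniformly in $k$ and $n$, where $Q_k$ is an explicit quadratic form in the Brownian increments. No density or lattice condition is needed. We then prove that this coupling is asymptotically optimal for all time-averaged $L^p$ costs, $1<p<\infty$. The error of an optimal coupling at a typical time is asymptotically normal with variance $\kappa^2\log n/(12\sqrt3\,\pi)$. For a $T$-step Euler--Maruyama sampler with any Lipschitz drift, in dimension $d$ at least a fixed power of $T$, the least possible mean-square pathwise error is
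\[
\Big(\frac{\kappa^2\smax^2}{12\sqrt3\,\pi}+o(1)\Big)\frac{d\log T}{T},
\]
where $\smax$ is the largest value of the diffusion coefficient. It is $O(d/T)$ if and only if $\kappa=0$.
\end{abstract}

\section{INTRODUCTION}

A diffusion model generates a sample by discretizing a stochastic differential equation (SDE), drawing a new Gaussian vector at each step \cite{Ho,Song}. Choi and Fan \cite{CF} propose to use cheaper variables, such as random signs. They state that a strong error of order $\sqrt{d/T}$, for $T$ steps in dimension $d$, is retained whenever the first two moments are matched. Their experiments lead them to suggest that symmetry of the noise also matters.

Their argument invokes a coupling of a $d$-dimensional random walk and a Brownian motion with
\begin{equation}\label{eq:claim}
\E\max_{k\le n}|S_k-W_k|^2\le Cd .
\end{equation}
This is more than the Koml\'os--Major--Tusn\'ady (KMT) theorem provides. That theorem gives an error of order $\log n$ in each coordinate, and in fixed dimension the logarithm is necessary for every non-Gaussian law \cite{KMT,Bartfai}. Diffusion samplers, however, work in high dimension, where the Euclidean norm averages over many coordinates. What matters there is the \emph{typical} size of $S_k-W_k$ under the best coupling, which the KMT theorem does not determine. We find this size, with its constant and its limit law. The constant is
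\[
c_*=\frac1{12\sqrt3\,\pi}.
\]

\paragraph{Contributions.} Let $\kappa$ be the third moment of the noise.
\begin{itemize}
\item \textbf{A second-order KMT coupling.} A random walk equals a Brownian motion, plus $\kappa$ times a universal quadratic correction, plus an error bounded in every $L^p$ uniformly in time (Theorem~\ref{thm:coupling}). We build the coupling by running a diffusion model on the space of paths.

\item \textbf{The exact transport cost in Donsker's theorem.} For $1<p<\infty$ and a standard normal $\mathcal N$,
\[
\inf_{\text{couplings}}\Big(\frac1n\sum_{k\le n}\E|S_k-W_k|^p\Big)^{1/p}
=\big(|\kappa|\,\|\mathcal N\|_p+o(1)\big)\sqrt{c_*\log n},
\]
and the error of every asymptotically optimal coupling has a normal limit. The same holds for two arbitrary walks, with $\kappa$ replaced by the difference of their third moments (Theorem~\ref{thm:opt}).

\item \textbf{The exact strong error of noise substitution.} When $d$ is at least a power of $T$, we obtain the leading term of the strong error for every Lipschitz drift (Theorem~\ref{thm:sampler}). In this regime, for noise with i.i.d.\ coordinates, both \eqref{eq:claim} and the rate $\sqrt{d/T}$ hold exactly when $\kappa=0$.
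\end{itemize}

\section{PRELIMINARIES}

\subsection{Notation and Cited Tools}

A \emph{step law} is a law on $\R$ with mean $0$, variance $1$ and finite moments of all orders. The vector $\xi=(\xi_1,\dots,\xi_n)$ has i.i.d.\ entries with a fixed step law, $\kappa=\E\xi_1^3$, and $Z\sim N(0,I_n)$. Given a coupling of $\xi$ and $Z$, put
\[
S_k=\sum_{i\le k}\xi_i,\qquad W_k=\sum_{i\le k}Z_i,\qquad \Delta_k=S_k-W_k .
\]
The index $U$ is uniform on $\{1,\dots,n\}$ and independent of everything else. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\cen V=V-\E V$.

For a random variable, $V=O(\varepsilon)$ means that $\|V\|_p\le C_p\varepsilon$ for \emph{every} finite $p$. Constants may depend on the step law and on parameters declared fixed, but never on $n$, on indices or on time. A random vector $z$ is \emph{regular} if $\ip az=O(|a|)$ uniformly in deterministic $a$. Besides textbook facts, we use three results.

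\begin{enumerate}
\item[(T1)] \emph{Burkholder's inequality.} Martingale differences $V_i=O(\varepsilon_i)$ satisfy $\sum_iV_i=O((\sum_i\varepsilon_i^2)^{1/2})$. This covers variables that are independent and centered given some $\sigma$-field. In particular $\xi$ and $Z$ are regular.
\item[(T2)] \emph{The Wasserstein central limit theorem} \cite{Bobkov}. Under the quantile coupling of the two scalar variables $S_n$ and $W_n$, we have $S_n-W_n=O(1)$.
\item[(T3)] \emph{The superposition principle} \cite[Theorem 8.2.1]{AGS}. Let $(\mu_s)$ be a weakly continuous family of laws on $\R^n$, indexed by a compact interval. Suppose that $\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0$ in the sense of distributions and $\iint|v_s|^2d\mu_s\,ds<\infty$. Then there is a random absolutely continuous curve with $y_s\sim\mu_s$ for all $s$ and $\dot y_s=v_s(y_s)$ for almost all $s$.
\end{enumerate}

\subsection{Diffusion Samplers}\label{sec:sampler}

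Let time $\tau\in[0,1]$ run in the direction of sampling. The generative SDE in $\R^d$ has the form
\[
dX_\tau=b(X_\tau,\tau)\,d\tau+\sigma(\tau)\,d\overline W_\tau ,
\]
where $b$ contains the score network. As in the variance-preserving SDE, $\sigma$ is a scalar of order one. We fix $K\ge1$ and assume that $\sigma:[0,1]\to[1/K,K]$ is $K$-Lipschitz, that $|b(0,0)|^2+\E|X_0|^2\le Kd$, and that
\begin{equation}\label{eq:lip}
|b(x,\tau)-b(x',\tau')|\le K|x-x'|+K(\sqrt d+|x|)\,|\tau-\tau'|^{1/2}.
\end{equation}
With $h=1/T$, the sampler starts from $Y_0\sim X_0$ and iterates
\begin{equation}\label{eq:sampler}
Y_{k+1}=Y_k+h\,b(Y_k,kh)+\sigma(kh)\sqrt h\,\boldsymbol\xi_{k+1}.
\end{equation}
All entries of the vectors $\boldsymbol\xi_k$ are i.i.d.\ with the given step law and independent of $Y_0$. The \emph{strong error} is
\[
\mathcal E=\inf\Big(\E\max_{0\le k\le T}|Y_k-X_{kh}|^2\Big)^{1/2},
\]
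where the infimum is over all couplings of the two processes. Put $\smax=\max_\tau\sigma(\tau)$.

Let $\tY$ be the scheme \eqref{eq:sampler} started at $X_0$ and driven by the normalized increments of $\overline W$. The assumptions give $\E|X_\tau|^2\le Cd$ and $\E|X_\tau-X_{\tau'}|^2\le Cd|\tau-\tau'|$. The usual argument with the inequalities of Doob and Gr\"onwall, as in \cite{CF}, then gives
\begin{equation}\label{eq:euler}
\E\max_k|\tY_k-X_{kh}|^2\le Cdh .
\end{equation}

\subsection{The Heat Kernel on a Path}

Let $n\ge2$. Put $f_k=e_k-e_{k+1}\in\R^n$ for $k<n$, and $f_n=0$. Define $D:\R^{n-1}\to\R^n$ by $Dw=\sum_{k<n}w_kf_k$. A vector whose entries sum to zero equals $Dw$, where $w$ is the list of its partial sums. Set
\[
L=DD^\top,\qquad P_t=e^{-tL},\qquad \tP_t=e^{-tD^\top D},\qquad g_{t,k}=P_tf_k,\qquad r_k=\min(k,n-k).
\]
Then $P_tD=D\tP_t$, $L\one=0$ and $L\one_{[1,k]}=f_k$. The eigenvalues of $L$ are $\lambda_a=4\sin^2(\pi a/2n)\ge4a^2/n^2$, for $0\le a<n$. Its orthonormal eigenvectors are cosines with entries bounded by $\sqrt{2/n}$. Throughout, $\ell=\sqrt t$.

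\begin{lemma}\label{lem:heat}
For $t>0$:
\begin{enumerate}
\item[(a)] $P_t(i,j)\le C/\ell$ if $t\le2n^2$;
\item[(b)] $|g_{t,k}|_1\le C/\ell$, \ $\sum_k|g_{t,k}(i)|\le C/\ell$, \ and $\sum_i|i-k|\,|g_{t,k}(i)|\le1$;
\item[(c)] $|LP_te_i|_1\le C/t$ and $|g_{t,k}|_1\le Cr_k/t$;
\item[(d)] $|\tP_tw|_1\le|w|_1$, \ $|\tP_tw|\le C\ell^{-1/2}e^{-2t/n^2}|w|_1$, \ and $|g_{t,k}|\le C\ell^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_t$ be the kernel of the walk on $\mathbb Z$ that jumps to each neighbor at rate one. It is symmetric and unimodal, and $q_t(0)\le C/\ell$. Hence, for integers $x\ge0$,
\begin{equation}\label{eq:prog}
\sum_{j\ge0}q_t(x+2nj)\le q_t(x)+\frac1{2n},\qquad q_t(x)\le\min\Big(\frac C\ell,\frac1{2x+1}\Big).
\end{equation}
For $\nabla q_t(x)=q_t(x)-q_t(x-1)$, unimodality also gives $\sum_x|\nabla q_t(x)|=2q_t(0)$ and $\sum_x|x|\,|\nabla q_t(x)|=1$.

Let $\varpi:\mathbb Z\to\{1,\dots,n\}$ be the $2n$-periodic map with $\varpi(i)=\varpi(1-i)=i$ for $1\le i\le n$. By reflection,
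\begin{equation}\label{eq:fold}
P_te_k=\sum_xq_t(x)e_{\varpi(k+x)},\qquad g_{t,k}=\sum_x\nabla q_t(x)e_{\varpi(k+x)} .
\end{equation}
Now (a) follows from \eqref{eq:prog}. Part (b) follows because $\varpi$ is $1$-Lipschitz and at most two-to-one on each period. For (c), write $LP_t=(P_{t/2}D)(D^\top P_{t/2})$ and use (b), and then use $f_k=L\one_{[1,k]}=-L\one_{[k+1,n]}$.

Finally, $\tP_t$ is the kernel of the walk killed at $0$ and $n$, so $0\le\tP_t(i,j)\le q_t(i-j)$. Thus $|\tP_{t/2}e_k|^2\le q_t(0)$. The operator norms of $\tP_{t/2}$ and $D\tP_{t/2}$ are at most $e^{-2t/n^2}$ and $1/\ell$. This proves (d).
\end{proof}

\subsection{Prior Works on Strong Approximation}

The KMT theorem was extended to vectors by Zaitsev \cite{Zaitsev}, among others; see \cite{CMU} for a recent comparison of the dependence on dimension. Chatterjee \cite{Chatterjee} reproved it for random signs by Stein's method, and Bhattacharjee and Goldstein \cite{BG} extended his proof to a class of laws with zero third moment. Couplings for SDE schemes and Markov chains appear in \cite{Davie,KKM}. These works bound the order of the error and do not identify an optimal coupling.

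For the single variable $S_n$, Rio \cite{Rio} found the exact constant in the Wasserstein central limit theorem, and Bobkov \cite{Bobkov} developed Edgeworth expansions for transport distances. The closest model for our constant comes from another problem, planar random matching. There the order $\sqrt{\log n}$ is due to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. The constant for the quadratic cost was predicted by linearization in \cite{CLPS} and proved by Ambrosio, Stra and Trevisan \cite{AST}.

Several of our tools have earlier sources. Transport along an Ornstein--Uhlenbeck flow goes back to \cite{OV,KM}, and it is the probability flow of \cite{Song}. Its speed is bounded through Stein identities or exchangeable pairs in \cite{LNP,Bonis,FK}. Lemma~\ref{lem:second} is similar in spirit to the second-order Boltzmann--Gibbs principle of \cite{GJ}. Building a test function scale by scale is an idea from \cite{AKT}.

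\textbf{Our Contribution.} We use a flow that conserves the sum of the increments, and we identify its velocity up to an error that is integrable over all scales. For the lower bound, we show that products of the resulting corrections over separated scales are almost gradients. This gives optimality for all $p>1$ at once.

\section{Proposed Method}

\subsection{A Quadratic Correction to Brownian Motion}

For $z\in\R^n$ and an interval $J\subset[1,n^2]$, define
\[
\psi_{t,k}(z)=\frac12\sum_{i=1}^ng_{t,k}(i)\big((P_tz)_i^2-P_{2t}(i,i)\big),\qquad
Q_k^J=\int_J\psi_{t,k}\,dt,\qquad Q_k=Q_k^{[1,n^2]} .
\]
These functions do not depend on the step law, and $Q_n=0$. If $z$ is regular and $t\le n^2$, Lemma~\ref{lem:heat} gives
\begin{equation}\label{eq:crude}
(P_tz)_i=O(\ell^{-1/2}),\qquad \psi_{t,k}(z)=O(|g_{t,k}|_1/\ell),\qquad Q^J_k(z)=O(\log n).
\end{equation}

\begin{lemma}\label{lem:Q}
Evaluate all these functions at $Z$.
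\begin{enumerate}
\item[(a)] For $k<n$ we have $\E Q_k^2=c_*\log r_k+O(1)$. Moreover $Q_k^J=O(\sqrt{\log n})$ for all $k$ and $J$.
\item[(b)] As $n\to\infty$, the process $B^{(n)}_\alpha=Q_U^{[1,n^{2\alpha}]}/\sqrt{c_*\log n}$, $0\le\alpha\le1$, converges to a standard Brownian motion in finite-dimensional distributions, with all joint moments.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k<n$, and write $r=r_k$ and $u=s+t$. By Wick's formula and \eqref{eq:fold},
\[
\E[\psi_{s,k}\psi_{t,k}]=\frac12\sum_{x,x'}\nabla q_s(x)\nabla q_t(x')\,P_u\big(\varpi(k+x),\varpi(k+x')\big)^2 .
\]
The absolute value is at most $C(st)^{-1/2}/u$. The integral of this bound over $\{s\le a\le t\}$ is bounded uniformly in $a$. Hence
\begin{equation}\label{eq:cov}
\E[Q_k^JQ_k^{J'}]=O(1)\quad\text{if $J$ and $J'$ have disjoint interiors.}
\end{equation}
By \eqref{eq:crude} and Lemma~\ref{lem:heat}(c), $\psi_{t,k}=O(rt^{-3/2})$. So $Q_k^J=O(1)$ for $J\subset[r^2,n^2]$.

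For $s,t\le r^2$ we replace the kernel $P_u$ in the sum by $q_u(x-x')$. Since $\sum_{|x|\ge r/2}|\nabla q_s(x)|\le2/r$, the terms with $\max(|x|,|x'|)\ge r/2$ contribute at most $C(stu)^{-1/2}/r$ to either sum. In the other terms the two kernels differ by at most $C/r$, by \eqref{eq:prog}, so their squares differ by at most $Cu^{-1/2}/r$. The total error is at most $C(stu)^{-1/2}/r$, whose integral over $[0,r^2]^2$ is bounded.

Because $\sum_{x-x'=y}\nabla q_s(x)\nabla q_t(x')=-\partial_uq_u(y)$, the new sum equals
\[
-\frac16\frac{d}{du}\sum_yq_u(y)^3=\frac1{24\pi^2}\iint_{[-\pi,\pi]^2}\Lambda e^{-u\Lambda}\,d\theta\,d\varphi ,
\]
where $\Lambda=6-2\cos\theta-2\cos\varphi-2\cos(\theta+\varphi)$. The function $\Lambda$ vanishes only at the origin. There it equals $2\theta^2+2\theta\varphi+2\varphi^2$ up to fourth-order terms, and this form has determinant $3$. By Laplace's method the last display is
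\[
\frac1{24\pi^2}\cdot\frac{\pi}{\sqrt3\,u^2}+O(u^{-3})=\frac{c_*}{2u^2}+O(u^{-3}).
\]
Integrating in $s$ and $t$ gives
\begin{equation}\label{eq:var}
\E\big(Q_k^{[a,a']}\big)^2=\frac{c_*}2\log\frac{a'}a+O(1),\qquad 1\le a\le a'\le r^2 .
\end{equation}
Part (a) follows, since all $L^p$ norms of a Gaussian polynomial of degree two are equivalent.

For (b), write $Q_k^J=\cen{\ip Z{HZ}}$ with $H=\frac12\int_JP_t\operatorname{diag}(g_{t,k})P_t\,dt$. In the eigenbasis of $L$,
\[
|H_{aa'}|\le\frac Cn\int_0^{n^2}t^{-1/2}e^{-t(\lambda_a+\lambda_{a'})}dt\le\frac C{1+a+a'} .
\]
By Hilbert's inequality, $\|H\|_{\rm op}\le C$. The $j$th cumulant of $\ip Z{HZ}$ is $2^{j-1}(j-1)!\operatorname{tr}H^j$. Therefore every cumulant of a fixed linear combination of variables $Q_k^J$ is $O(\log n)$. After division of the variable by $\sqrt{\log n}$, the cumulants of order $j\ge3$ tend to zero. By \eqref{eq:cov} and \eqref{eq:var}, the covariances converge to those of Brownian motion, uniformly over $k$ with $r_k\ge n/\log n$. The index $U$ lies in this range with probability tending to one. Part (a) gives convergence of moments.
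\end{proof}

\subsection{Coupling via a Diffusion on Path Space}

\begin{theorem}[Second-order KMT coupling]\label{thm:coupling}
For every step law and every $n$ there is a coupling of $\xi$ and $Z$ such that, for all $p<\infty$,
\[
\max_{k\le n}\big\|S_k-W_k-\kappa\,Q_k(Z)\big\|_p\le C_p ,
\]
where $C_p$ depends only on $p$ and the step law.
\end{theorem}

The case $n=1$ is trivial, with $Q_1=0$. For $n\ge2$, take $\omega\sim N(0,I_n)$ independent of $\xi$, and define the noising process
\[
\eta_t=P_t\xi+A_t\omega,\qquad A_t=(I-P_{2t})^{1/2}.
\]
It is regular and has covariance $I$. On $\one^\perp$ put $M_t=A_t^{-1}P_t$, and for $g\perp\one$ put
\[
G(g)=\ip{M_tg}\omega,\qquad N(g)=\ip g\xi-G(g).
\]
Differentiating in $t$ gives
\begin{equation}\label{eq:vel}
\ip a{\dot\eta_t}=-N(LP_ta),\qquad a\in\R^n .
\end{equation}
Since $\lambda/(e^{2t\lambda}-1)\le e^{-t\lambda}/(2t)$, we also have
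\begin{equation}\label{eq:CM}
|M_tDw|\le|\tP_{t/2}w|/\ell\le|w|/\ell .
\end{equation}

The next three lemmas compute the conditional expectation of \eqref{eq:vel} given $\eta_t$. In them $t\ge1$, and
\[
V\simeq V'+O(\varepsilon)\quad\text{means}\quad\E[V-V'\mid\eta_t]=O(\varepsilon).
\]
The multiplier $\zeta$ is either the constant $1$ or a linear function of $\omega$ with variance one.

\begin{lemma}[Swapping two steps]\label{lem:swap}
Let $\delta=\xi_j-\xi_i$ and $\Gamma=G(e_i-e_j)$. If $\|\Gamma\|_2\le\varepsilon\le C$, then
\begin{align}
(\xi_i-\xi_j)\zeta&\simeq\xi_j\delta\,\cen{\Gamma\zeta}+O(\varepsilon^2),\label{eq:sw1}\\
\xi_i-\xi_j&\simeq\xi_j\delta\,\Gamma+\tfrac12\xi_j\delta^2\,\cen{\Gamma^2}+O(\varepsilon^3).\label{eq:sw2}
\end{align}
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator of $\{|\delta|\varepsilon\le1\}$. Exchanging $\xi_i$ and $\xi_j$ preserves $\chi$ and the law of $\xi$. Its effect on $\eta_t$ is the same as that of shifting $\omega$ by $\delta M_t(e_i-e_j)$. We make the exchange and then undo the shift by a Gaussian change of variables. For every bounded measurable $F$, this gives
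\[
\E[\chi\,\xi_i\,\zeta\,F(\eta_t)]=\E\Big[\chi\,\xi_j\big(\zeta-\delta\,\E[\Gamma\zeta]\big)e^{\delta\Gamma-\delta^2\E\Gamma^2/2}F(\eta_t)\Big].
\]
Given $\xi$, on $\{\chi=1\}$, Taylor's formula shows that the exponential is $1+\delta\Gamma+\frac12\delta^2\cen{\Gamma^2}+O(|\delta\varepsilon|^3)$. Keep the terms of first order for \eqref{eq:sw1}. For \eqref{eq:sw2}, take $\zeta=1$ and keep those of second order as well. Finally, remove $\chi$ from these polynomial terms and from the left side, using $1-\chi\le|\delta\varepsilon|^3$.
\end{proof}

\begin{lemma}[First-order velocity bound]\label{lem:first}
For $w\in\R^{n-1}$,
\[
\cen{N(Dw)\zeta}\simeq O\big(\ell^{-3/2}|w|+\ell^{-3}|w|_1\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:CM} and Lemma~\ref{lem:heat}(d), $G(f_i)=O(\ell^{-3/2})$. So \eqref{eq:sw1} with $j=i+1$ gives
\[
\cen{N(f_i)\zeta}\simeq\big(\xi_{i+1}(\xi_{i+1}-\xi_i)-1\big)\,\cen{G(f_i)\zeta}+O(\ell^{-3}).
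\]
Multiply by $w_i$ and sum. Given $\omega$, the main terms with even $i$ are independent and centered, and so are those with odd $i$. Apply (T1) to each group.
\end{proof}

For $N(g_{t,k})$ this bound is of order $1/t$, which just fails to be integrable. Swaps over longer distances identify the term responsible.

\begin{lemma}[Second-order velocity bound]\label{lem:second}
For $1\le t\le n^2$ and $k<n$,
\[
N(g_{t,k})\simeq\kappa\,\psi_{t,k}(\eta_t)+O\big(\ell^{-17/8}+\ell^{-3/2}n^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Let $I=\{1\le i\le n:|i-k|\le2\ell^{5/4}\}$, let $R$ be its cardinality, and let $\varepsilon=\sqrt R/\ell$. Then
\[
\ell\le\min(n,\ell^{5/4})\le R\le5\ell^{5/4},\qquad R^{-1/2}\le\ell^{-1/2}\le\varepsilon\le C\ell^{-3/8}.
\]
It suffices to prove the claim with error $\rho=\varepsilon^3/\ell+\ell^{-3/2}R^{-1/2}$.

Recall that $g_{t,k}=D\tP_te_k$. Let $w$ be the restriction of $\tP_te_k$ to $\{|i-k|\le\ell^{5/4}\}$, and put $g=Dw$. Markov's inequality for the $40$th moment of $q_t$ gives $|w-\tP_te_k|_1\le C\ell^{-10}$. So we may replace $g_{t,k}$ by $g$ on both sides of the claim. The vector $g$ is supported in $I$. By Lemma~\ref{lem:heat} and \eqref{eq:CM},
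\[
\sum_ig_i=0,\qquad|g|_1\le C/\ell,\qquad|g|\le C\ell^{-3/2},\qquad G(g)=O(\ell^{-3/2}).
\]

Write $\operatorname{av}_j$ for the average over $j\in I$. For $i\in I$ put $u_i=e_i-\operatorname{av}_je_j$ and $G_i=G(u_i)$. The partial sums of $u_i$, and of $e_i-e_j$ for $j\in I$, lie in $[-1,1]$ and vanish outside $I$. By \eqref{eq:CM}, $G_i$ and $G_i-G_j$ have standard deviation at most $\varepsilon$. Also $\operatorname{av}_jG_j=0$ and $\sum_ig_iG_i=G(g)$.

\emph{Step 2: averaging the swaps.} Multiply \eqref{eq:sw2} by $g_i$, sum over $i\in I$ and average over $j\in I$. The left side becomes $\ip g\xi$, and the remainder is $O(\varepsilon^3/\ell)$. The first-order term becomes
\[
(\operatorname{av}_j\xi_j^2)\,G(g)-(\operatorname{av}_j\xi_j)\sum_ig_i\xi_iG_i+(\operatorname{av}_j\xi_jG_j)\ip g\xi
=G(g)+O(\ell^{-3/2}R^{-1/2}),
\]
by (T1) and H\"older's inequality.

In the second-order term put $h_{ij}=\cen{(G_i-G_j)^2}=O(\varepsilon^2)$, so that $h_{ii}=0$. Expand
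\[
\xi_j(\xi_j-\xi_i)^2=\kappa+(\xi_j^3-\kappa+\xi_i^2\xi_j)-2\xi_i\xi_j^2 .
\]
For the middle part, condition on $(\xi_i,\omega)$ and apply (T1) to the sum over $j\ne i$. Its total contribution is $O(|g|_1\varepsilon^2R^{-1/2})$. For the last part, condition on $(\xi_j,\omega)$ and apply (T1) to the sum over $i\ne j$. Its contribution is $O(|g|\varepsilon^2)$. Both are $O(\varepsilon^3/\ell)$. Since $\operatorname{av}_jG_j=0$ and $\sum_ig_i=0$, we have $\sum_ig_i\operatorname{av}_jh_{ij}=\sum_ig_i\cen{G_i^2}$. Hence
\begin{equation}\label{eq:step2}
N(g)\simeq\frac\kappa2\sum_ig_i\,\cen{G_i^2}+O(\rho).
\end{equation}

\emph{Step 3: passing to a function of $\eta_t$.} Put $F_i=\ip{P_tu_i}{\eta_t}=O(\ell^{-1/2})$. From $A_tP_t=M_t(I-P_{2t})$ we get
\[
F_i-G_i=N_i,\qquad\text{where }N_i=N(P_{2t}u_i).
\]
Here $P_{2t}u_i=Dw'$ with $|w'|\le\sqrt R$ and $|w'|_1\le R$. So Lemma~\ref{lem:first} gives $\cen{N_i\zeta}\simeq O(\varepsilon^2)$. Taking $\zeta=1$, and using that $F_i$ is a function of $\eta_t$, we get $N_iF_i\simeq O(\varepsilon^3)$. Taking $\zeta=G_i/\|G_i\|_2$, we get $\cen{N_iG_i}\simeq O(\varepsilon^3)$. Since $F_i^2-G_i^2=N_iF_i+N_iG_i$, it follows that
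\[
\cen{G_i^2}\simeq\cen{F_i^2}+O(\varepsilon^3).
\]
Finally, $F_i=(P_t\eta_t)_i-\bar F$ with $\bar F=\operatorname{av}_j(P_t\eta_t)_j=O(R^{-1/2})$. Therefore
\[
\sum_ig_iF_i^2-\sum_ig_i(P_t\eta_t)_i^2=-2\bar F\ip{P_tg}{\eta_t}=O(\ell^{-3/2}R^{-1/2}).
\]
Insert the last two displays into \eqref{eq:step2}, and note that $\E(P_t\eta_t)_i^2=P_{2t}(i,i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Let $v_t(x)=\E[\dot\eta_t\mid\eta_t=x]$. By the chain rule, the laws of $\eta_t$ solve the continuity equation with velocity $v_t$. Apply \eqref{eq:vel} with $a=e_i$, so that $LP_ta=Dw$ for $w=D^\top P_te_i$. For $t\le1$, \eqref{eq:CM} gives $v_t(\eta_t)_i=O(t^{-1/2})$. For $t\ge1$, write $w=\tP_{t/2}D^\top P_{t/2}e_i$. Lemma~\ref{lem:heat}(b,d) gives $|w|_1\le C/\ell$ and $|w|\le C\ell^{-3/2}$, so Lemma~\ref{lem:first} gives
\begin{equation}\label{eq:incr}
v_t(\eta_t)_i=O(t^{-3/2}).
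\end{equation}
After the time change $t=\tan^2s$, $0\le s\le\pi/2$, the velocity is therefore bounded in $L^2$. By (T3) there is a random curve $(y_t)_{0\le t\le\infty}$ with $y_t\sim\eta_t$ and $\dot y_t=v_t(y_t)$.

We realize the steps as $\xi=y_0$. Since $v_t\perp\one$, the entries of $y_\infty$ sum to $S_n$. By the form of $\eta_\infty$, the projection $y_\infty^\perp$ of $y_\infty$ on $\one^\perp$ is a standard Gaussian in that subspace and is independent of $S_n$. Obtain $W_n$ from $S_n$ by the quantile coupling, using independent randomness to split atoms, and set
\[
Z=y_\infty^\perp+(W_n/n)\one .
\]
Then $Z\sim N(0,I_n)$, and (T2) settles the case $k=n$. For $k<n$,
\[
S_k-W_k=-\int_0^\infty\ip{\one_{[1,k]}}{v_t(y_t)}\,dt+\frac kn(S_n-W_n).
\]
By \eqref{eq:vel}, $-\ip{\one_{[1,k]}}{v_t(\eta_t)}=\E[N(g_{t,k})\mid\eta_t]$. For $t\le1$ this is $O(t^{-1/2})$, by \eqref{eq:CM}. For $t\ge n^2$ it is $O(t^{-1}e^{-2t/n^2}+t^{-3/2})$, by Lemma~\ref{lem:first} with $w=\tP_te_k$. Both ranges contribute $O(1)$. The error in Lemma~\ref{lem:second} also has bounded integral over $[1,n^2]$. Since $y_t\sim\eta_t$, we conclude that
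\[
S_k-W_k=\kappa\int_1^{n^2}\psi_{t,k}(y_t)\,dt+O(1).
\]
For $1\le t\le n^2$, \eqref{eq:incr} and (T2) show that every entry of $y_t-Z$ is $O(1/\ell)$. The same holds for $P_t(y_t-Z)$, since $P_t$ is stochastic. Factoring the difference of squares gives
\[
\psi_{t,k}(y_t)-\psi_{t,k}(Z)=O\big(|g_{t,k}|_1\,\ell^{-1}\ell^{-1/2}\big)=O(t^{-5/4}),
\]
which is integrable on $[1,\infty)$.
\end{proof}

\subsection{Optimality of the Coupling}

We now show that every accurate coupling contains the correction $\kappa Q_k$.

\begin{proposition}\label{prop:rigid}
Fix $p>1$, $m\ge1$ and $0<\alpha_1<\beta_1<\alpha_2<\dots<\beta_m<1$. Put $J_r=[n^{2\alpha_r},n^{2\beta_r}]$ and $\Pi_k=\prod_{r=1}^mQ_k^{J_r}$. Uniformly over all couplings of $\xi$ and $Z$ with $\|\Delta_U\|_p+\|\Delta_n\|_p\le\log^2n$,
\[
\E\big[(\Delta_U-\kappa Q_U(Z))\,\Pi_U(Z)\big]=O\big((\log n)^{m/2}\big).
\]
\end{proposition}

\begin{proof}
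In this proof $\tO$ hides powers of $\log n$, and $c>0$ depends only on the fixed parameters. Define the polynomial $\Psi=\sum_{i=1}^n\phi_iR_i$, where
\[
\phi_i(z)=\frac16\int_{J_1}\big((P_tz)_i^3-3P_{2t}(i,i)(P_tz)_i\big)dt,\qquad R_i=\prod_{r=2}^mQ_i^{J_r}.
\]
We will prove that
\begin{equation}\label{eq:inv}
\E[\Delta_U\Pi_U(Z)]=\frac{\E\Psi(\xi)-\E\Psi(Z)}n+O(n^{-c}).
\end{equation}
The main term on the right does not depend on the coupling. For large $n$ we may therefore evaluate it with the coupling of Theorem~\ref{thm:coupling}, for which $\Delta_U=\kappa Q_U(Z)+O(1)$. Since $\Pi_U(Z)=O((\log n)^{m/2})$ by Lemma~\ref{lem:Q}(a), the proposition follows.

\emph{Step 1: the gradient of $\Psi$.} Let $z$ be a regular vector. By \eqref{eq:crude} and Lemma~\ref{lem:heat}(b), for each direction $a$ and each finite $q$,
\begin{gather*}
\phi_i(z)=O(n^{\beta_1/2}),\qquad\partial_a\phi_i(z)=O\Big(\int_{J_1}|(P_ta)_i|\,t^{-1/2}dt\Big),\\
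\sum_i\|\partial_aQ_i^{J_r}(z)\|_q\le C_q\int_{J_r}|P_ta|_1\,t^{-3/4}dt .
\end{gather*}
Also $g_{t,i}-g_{t,i-1}=LP_te_i$, so Lemma~\ref{lem:heat}(c) gives $Q_i^{J_r}(z)-Q_{i-1}^{J_r}(z)=O(n^{-\alpha_r})$. For $m\ge2$ it follows that $R_i(z)-R_k(z)=\tO(|i-k|n^{-\alpha_2})$.

Since $\sum_i\partial_{f_k}\phi_i=Q_k^{J_1}$,
\[
\partial_{f_k}\Psi-\Pi_k=\sum_i(R_i-R_k)\,\partial_{f_k}\phi_i+\sum_i\phi_i\,\partial_{f_k}R_i .
\]
Both sums vanish if $m=1$. Otherwise, by the bounds above and Lemma~\ref{lem:heat}(b), they are $\tO(n^{\beta_1-\alpha_2})$ and $\tO(n^{(\beta_1-\alpha_2)/2})$. Using the same bounds with $a=e_n$ and $|P_te_n|_1=1$, we arrive at
\begin{equation}\label{eq:grad}
\partial_{f_k}\Psi(z)=\Pi_k(z)+O(n^{-c}),\qquad\partial_{e_n}\Psi(z)=\tO(n^{\beta_m}).
\end{equation}

\emph{Step 2: interpolation.} For $0\le s\le1$ the vector $z^s=Z+s(\xi-Z)$ is regular under any coupling. Summation by parts gives $\xi-Z=\sum_{k<n}\Delta_kf_k+\Delta_ne_n$. By \eqref{eq:grad} and H\"older's inequality,
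\[
\frac{\E\Psi(\xi)-\E\Psi(Z)}n=\int_0^1\E[\Delta_U\Pi_U(z^s)]\,ds+O(n^{-c}).
\]
It remains to replace $z^s$ by $Z$. For $t\le n^2$,
\[
\frac1n\sum_i\|(P_t(\xi-Z))_i\|_p\le\frac C\ell\|\Delta_U\|_p+\frac1n\|\Delta_n\|_p=\tO(1/\ell).
\]
Factoring the difference of squares, and using $\sum_k|g_{t,k}(i)|\le C/\ell$, we obtain
\[
\E|\psi_{t,U}(z^s)-\psi_{t,U}(Z)|=\tO(t^{-5/4}).
\]
Thus $Q_U^{J_r}(z^s)-Q_U^{J_r}(Z)$ has $L^1$ norm $\tO(n^{-\alpha_1/2})$. By \eqref{eq:crude}, all its higher norms are $O(\log n)$. By interpolation, each of its $L^q$ norms is bounded by a negative power of $n$. The same then holds for $\Pi_U(z^s)-\Pi_U(Z)$. H\"older's inequality gives \eqref{eq:inv}.
\end{proof}

\begin{theorem}[Exact transport cost]\label{thm:opt}
Let $S$ and $S'$ be random walks whose step laws have third moments $\kappa$ and $\kappa'$. The choice $S'=W$ is included, with $\kappa'=0$. Fix $1<p<\infty$. For a coupling of the first $n$ steps, put $V_n=(S_U-S'_U)/\sqrt{c_*\log n}$.
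\begin{enumerate}
\item[(a)] Along any sequence of couplings with $\|V_n\|_p$ bounded, every limit law of $V_n$ is the law of a variable $V$ such that $\E[V\mid\mathcal N]=(\kappa-\kappa')\mathcal N$ for some standard normal $\mathcal N$.
\item[(b)] As $n\to\infty$,
\[
\inf_{\text{\rm couplings}}\Big(\frac1n\sum_{k\le n}\E|S_k-S'_k|^p\Big)^{1/p}
=\big(|\kappa-\kappa'|\,\|\mathcal N\|_p+o(1)\big)\sqrt{\frac{\log n}{12\sqrt3\,\pi}} .
\]
Along any sequence of couplings with this asymptotic cost, $V_n$ converges in law to $(\kappa-\kappa')\mathcal N$.
\item[(c)] The infimum in (b) is bounded in $n$ if and only if $\kappa=\kappa'$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By averaging, some $n'\in[n-n/\log n,n]$ satisfies $\|S_{n'}-S'_{n'}\|_p\le C(\log n)^{3/2}$. Discarding the steps after $n'$ affects neither the limit laws of $V_n$ nor its boundedness in $L^p$. So assume $n'=n$.

Glue the given coupling to the coupling of $S'$ and $W$ from Theorem~\ref{thm:coupling}. For large $n$, Proposition~\ref{prop:rigid} applies to $\Delta=S-W$, and
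\[
\Delta_U-\kappa Q_U(Z)=S_U-S'_U-(\kappa-\kappa')Q_U(Z)+O(1).
\]
Pass to a further subsequence along which $V_n$ and the variables $B^{(n)}_\alpha$, $\alpha\in\mathbb Q\cap[0,1]$, converge jointly in law to $V$ and $B_\alpha$. By Lemma~\ref{lem:Q}(b), $B$ is a Brownian motion. Put $V^\circ=V-(\kappa-\kappa')B_1\in L^p$. Uniform integrability gives $\E V^\circ=0$. Dividing the conclusion of Proposition~\ref{prop:rigid} by $(c_*\log n)^{(m+1)/2}$ gives, again by uniform integrability,
\[
\E\Big[V^\circ\prod_{r=1}^m(B_{\beta_r}-B_{\alpha_r})\Big]=0
\]
for all rationals $0<\alpha_1<\beta_1<\dots<\beta_m<1$. By continuity of $B$ in every $L^q$, the intervals may also touch each other and the endpoints. Hence, for real $\theta$, the variable $V^\circ$ is orthogonal to
\[
\prod_{r=1}^m\big(1+\mathrm i\theta(B_{r/m}-B_{(r-1)/m})\big).
\]
As $m\to\infty$, these products are bounded in every $L^q$ and converge in probability to $e^{\mathrm i\theta B_1+\theta^2/2}$. So $\E[V^\circ e^{\mathrm i\theta B_1}]=0$ for all $\theta$, which means that $\E[V^\circ\mid B_1]=0$. Take $\mathcal N=B_1$.

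(b) Couple both walks to the same $Z$ by Theorem~\ref{thm:coupling}. Then $S_k-S'_k=(\kappa-\kappa')Q_k(Z)+O(1)$, and Lemma~\ref{lem:Q}(b) gives the upper bound. The lower bound follows from (a), Fatou's lemma and Jensen's inequality. Since $|x|^p$ is strictly convex, equality in Jensen's inequality forces $V=(\kappa-\kappa')\mathcal N$.

(c) This follows from (b) and the coupling just used.
\end{proof}

\subsection{Extension to the Multidimensional Sampler}

A direct use of Gr\"onwall's inequality would lose a factor depending on $K$. We avoid this loss by restarting the coupling on short stretches of time. The mean effect of the drift depends only on marginal laws, so it can be estimated with a different coupling.

\begin{theorem}[Exact strong error]\label{thm:sampler}
Fix a step law and $K$. Under the assumptions of Section~\ref{sec:sampler}, as $T\to\infty$ with $T\le d^K$,
\[
\mathcal E^2=\Big(\frac{\kappa^2\smax^2}{12\sqrt3\,\pi}+o(1)\Big)\frac{d\log T}T ,
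\]
uniformly in $d$, $b$, $\sigma$ and the initial law. If $\kappa=0$, then $\mathcal E^2\le Cd/T$.
\end{theorem}

\begin{proof}
By \eqref{eq:euler}, it suffices to study $V_k=Y_k-\tY_k$. Let $\mathbf Z_k$ be the standard Gaussian vectors driving $\tY$. Put $\delta_k=b(Y_k,kh)-b(\tY_k,kh)$, so that $|\delta_k|\le K|V_k|$ and
\begin{equation}\label{eq:rec}
V_{k+1}-V_k=h\delta_k+\sigma(kh)\sqrt h\,(\boldsymbol\xi_{k+1}-\mathbf Z_{k+1}).
\end{equation}
On a stretch of $n$ steps starting at $k_0$, write $\bD_j=\sum_{i=1}^j(\boldsymbol\xi_{k_0+i}-\mathbf Z_{k_0+i})$ and $\bD^*=\max_{j\le n}|\bD_j|$.

\emph{Upper bound.} Take $V_0=0$, and split the steps into $m$ stretches of at most $2T/m$ steps each. Use Theorem~\ref{thm:coupling} independently in each coordinate and on each stretch. By Lemma~\ref{lem:Q}(a),
\[
\E|\bD_j|^2\le d\big(|\kappa|\sqrt{c_*\log T}+C\big)^2,\qquad\E|\bD_n|^2\le Cd .
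\]
By (T1), $\cen{|\bD_j|^2}=O(\sqrt d\log T)$. Using the moment of order $4K$, the expected maximum of these $T$ centered variables is at most $CT^{1/(4K)}\sqrt d\log T\le Cd$. Hence
\begin{equation}\label{eq:max}
\Big\|\max_{\text{stretches}}\bD^*\Big\|_2\le\sqrt d\,\big(|\kappa|\sqrt{c_*\log T}+C\big).
\end{equation}
Summation by parts in \eqref{eq:rec} and Gr\"onwall's inequality give, on each stretch,
\begin{align}
\max_{j\le n}|V_{k_0+j}|&\le(1+C/m)\big(|V_{k_0}|+\smax\sqrt h\,\bD^*\big),\label{eq:in}\\
|V_{k_0+n}-V_{k_0}|&\le K\sqrt h\,|\bD_n|+(C/m)\big(|V_{k_0}|+\sqrt h\,\bD^*\big).\label{eq:end}
\end{align}
If $\kappa=0$, take $m=1$. Then \eqref{eq:max} and \eqref{eq:in} give $\mathcal E^2\le Cdh$.

In general take $m=\lceil\sqrt{\log T}\,\rceil$. Let $\mathcal F$ be the past at the start of a stretch. By \eqref{eq:end},
\begin{equation}\label{eq:A}
\E\big[|V_{k_0+n}-V_{k_0}|^2\mid\mathcal F\big]\le C\big(dh+|V_{k_0}|^2/m^2\big).
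\end{equation}
For $j\le n$, the mean $\E[\delta_{k_0+j}\mid\mathcal F]$ depends only on the separate conditional laws of $Y_{k_0+j}$ and $\tY_{k_0+j}$. We may therefore compute it under the coupling built for a stretch of length $j$. Applying \eqref{eq:A} to that coupling gives $|\E[\delta_{k_0+j}\mid\mathcal F]|\le C(|V_{k_0}|+\sqrt{dh})$. The noise in \eqref{eq:rec} is centered, so
\begin{equation}\label{eq:B}
\big|\E[V_{k_0+n}-V_{k_0}\mid\mathcal F]\big|\le(C/m)\big(|V_{k_0}|+\sqrt{dh}\big).
\end{equation}

Let $x_r$ be the value of $\E|V_k|^2$ after $r$ stretches. Expanding the square and using \eqref{eq:A} and \eqref{eq:B}, we get $x_{r+1}\le(1+C/m)x_r+Cdh$. Thus $x_r\le Cmdh$ for $r\le m$. Now split $V$, observed at the ends of the stretches, into a martingale and a predictable part. Doob's inequality with \eqref{eq:A} controls the first, and \eqref{eq:B} controls the second. The maximum of $|V|$ over these times therefore has $L^2$ norm at most $C\sqrt{mdh}$. Together with \eqref{eq:max} and \eqref{eq:in}, this yields
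\[
\mathcal E\le\sqrt{dh}\,\Big(|\kappa|\smax\sqrt{c_*\log T}+C(\log T)^{1/4}\Big).
\]

\emph{Lower bound.} By \eqref{eq:euler} there is a coupling for which $e=\|\max_k|V_k|\|_2\le\mathcal E+C\sqrt{dh}$. By the upper bound, $e^2\le Cdh\log T$. Choose a stretch of $n=\lfloor T/\log T\rfloor$ steps whose time interval contains a maximizer of $\sigma$. On this stretch $\smax/\sigma$ equals $1+O(nh)$ and has total variation $O(nh)$. Multiplying \eqref{eq:rec} by $\smax/\sigma(kh)$ and summing by parts gives
\[
\big|\smax\sqrt h\,\bD_j-(V_{k_0+j}-V_{k_0})\big|\le Cnh\max_k|V_k| .
\]
With $\mathbf a=V_{k_0}/(\smax\sqrt h)$, it follows that
\begin{equation}\label{eq:low}
\E|\bD_j+\mathbf a|^2\le(1+o(1))\frac{e^2}{h\smax^2}\le Cd\log n,\qquad0\le j\le n .
\end{equation}

Write $(\Delta,a)$ for one coordinate of $(\bD,\mathbf a)$. By \eqref{eq:low}, all but $O(d/\log n)$ coordinates satisfy $\E[a^2+\Delta_U^2+\Delta_n^2]\le\log^2n$. Consider such a coordinate. Fix $0<\alpha<1/2$ and $J=[n^{2\alpha},n^{2-2\alpha}]$, and evaluate $Q^J$ at the Gaussian steps of this coordinate. Proposition~\ref{prop:rigid} and Lemma~\ref{lem:Q}(b) give
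\[
\E[\Delta_UQ_U^J]=\big(\kappa(1-2\alpha)+o(1)\big)c_*\log n,\qquad\E(Q_U^J)^2=(1-2\alpha+o(1))\,c_*\log n .
\]
Since $\sum_kg_{t,k}=P_t(e_1-e_n)$ has $\ell^1$ norm at most $2$, we have $\sum_k\psi_{t,k}=O(1/\ell)$. So $\frac1n\sum_kQ_k^J=O(n^{-\alpha})$ and $\E[aQ_U^J]=o(1)$. By the Cauchy--Schwarz inequality,
\[
\E(\Delta_U+a)^2\ge\big(\kappa^2(1-2\alpha)-o(1)\big)c_*\log n ,
\]
uniformly over these coordinates. Sum over them and compare with \eqref{eq:low}. Since $\log n\sim\log T$ and $\alpha$ is arbitrary, the lower bound follows.
\end{proof}

Taking $b=0$, $\sigma=1$ and $X_0=0$ shows that \eqref{eq:claim} holds throughout the range $n\le d^K$ exactly when $\kappa=0$. For a fixed accuracy $\varepsilon$ and large $d$, noise with $\kappa=0$ reaches strong error $\varepsilon$ in $O(d/\varepsilon^2)$ steps. For skewed noise the error tends to $\varepsilon$ when
\[
T\sim\frac{\kappa^2\smax^2}{12\sqrt3\,\pi}\cdot\frac{d\log d}{\varepsilon^2}.
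\]

\section{DISCUSSION}

To leading order, the pathwise cost of noise substitution depends on the noise only through its third moment, and it does not depend on the drift. Discreteness and higher moments contribute only lower-order terms. This gives a precise form to the suggestion in \cite{CF} that symmetry matters. A standardized coin with success probability $\theta$, for example, has $\kappa^2=(1-2\theta)^2/(\theta(1-\theta))$, so only the fair coin retains the rate $\sqrt{d/T}$. All seven laws tested in \cite{CF} have $\kappa=0$. This includes the Laplace law, which is symmetric, so skewness does not explain the loss of quality reported for it there.

Our results compare whole trajectories of the sampler and of the SDE with the same drift. They do not address score estimation, and the lower bound does not apply to the law of the final sample alone. We also leave open the case $p=1$ of Theorem~\ref{thm:opt}, and the exact constant for the maximal error of a skewed walk in fixed dimension. The latter involves large deviations of both $Q_k$ and the remainder in Theorem~\ref{thm:coupling}.

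\end{document}
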